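\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Td}{\Theta^{\dagger}}
\newcommand{\gd}{\gamma^{\dagger}}

\begin{document}

\title{Posterior Concentration under Model Misspecification:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of \citet{dai2025} that, in a misspecified dynamic decision problem with finitely many parameters, the expected posterior mass outside the pseudo-truth set decays exponentially. The posterior weight of a dominated parameter is at most a small power of its odds against a parameter that dominates it, and this power contracts in expectation in every period. The proof uses only Bayes' rule, the exponential series and iterated expectation. It holds for every policy, recovers the original constants, and weakens the boundedness on which the original proof relies to a moment condition that admits Gaussian rewards.
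\end{abstract}

\section{Introduction}

A firm that sets prices, or a planner who assigns treatments, learns from data produced by earlier choices. Thompson Sampling makes these choices by drawing a parameter from the posterior and acting as if it were true. The long-run behavior of the algorithm therefore depends on where the posterior goes.

If the model is wrong and the data are i.i.d., inference is drawn to the parameters closest to the truth in Kullback--Leibler (KL) divergence \citep{berk1966,white1982}. In a dynamic problem, which parameter is closest can change with the action. \citet[Theorem~1]{dai2025} therefore considers a \emph{pseudo-truth set} $\Td$, such that each parameter outside it fits uniformly worse than some parameter inside it, and states that the expected posterior mass outside $\Td$ decays exponentially.

In this paper, we deduce that theorem from the inequality
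\begin{equation}\label{eq:key}
\pi_t(\gamma)\;\le\;\pi_t(\gamma)^{\lambda}\;\le\;\left(\frac{\pi_t(\gamma)}{\pi_t(\theta)}\right)^{\lambda},
\qquad 0<\lambda\le 1,
\end{equation}
which holds because the posterior weights $\pi_t(\gamma)$ and $\pi_t(\theta)$ are at most one. Bayes' rule makes the right side a product over periods, so a one-period estimate completes the proof.

Two hypotheses that the original argument needs must be made explicit. First, KL divergences are taken with the true law as first argument, as in \citet{white1982} and in equation (8) of \citet{dcq2026}. Assumption~2 of \citet{dai2025} prints the arguments in the opposite order, which makes no difference in that paper's Gaussian models. Second, the original proof treats the log-likelihood ratios as bounded, and we assume the weaker property that they have an exponential moment. The Appendix shows that the statement is false in general with the printed order, and also false with no tail condition. For the Gaussian models of \citet{dai2025}, we obtain it exactly as printed.

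\paragraph{Literature Review}
The only earlier proof of the theorem that we know is that of \citet{dai2025}, which follows \citet{kim2017}. It forms a mixture likelihood over $\Td$, takes the Doob decomposition of each log-likelihood ratio, and splits the sample space into typical and atypical paths. It then applies a union bound and the Azuma--Hoeffding inequality and balances two error terms. We need none of these steps. Nor do we reprove a tail bound in their place: the one-period estimate and its iteration, which make up our proof, correspond to the first part of the proof of Azuma--Hoeffding alone. The revised paper of \citet{dcq2026} turns to stochastic stability. Its Theorem~3 gives almost sure convergence for two models, one of which dominates the other.

The tools we use are classical. Fractional moments of likelihood ratios go back at least to \citet{chernoff1952}, and our series estimate is the usual one behind Bernstein's inequality. \citet{kleijn2006} use small powers of likelihood ratios to construct tests under misspecification. \citet{rsm2015} dispense with the tests. Their Lemma~1 and Proposition~3 contain the bound $\min(z,1)\le z^{\lambda}$ and an induction over independent observations, which they combine with Markov's inequality, the Borel--Cantelli lemma and a separate bound on the posterior denominator. For endogenous data, the closest idea is due to \citet{fii2023}, who use a power of the posterior odds as a supermartingale to study convergence of beliefs; see also \citet{fls2021}. Our contribution is to show that this quantity, with an explicit power, yields the finite-time theorem directly.

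Section~2 sets out the model, Section~3 gives two examples, and Section~4 contains the theorem and its complete proof.

\section{Model Setup}

In each period $t=0,1,2,\ldots$:
\begin{enumerate}
\item A covariate $X_t\in\mathcal X$ is revealed.
\item A policy selects $A_t\in\mathcal A$, possibly at random, using $X_t$ and the history $H_t=(A_s,X_s,R_s)_{s<t}$.
\item A reward $R_t$ is drawn. Given $(H_t,A_t,X_t)$, its law is $v_*^{A_t,X_t}$.
\end{enumerate}
The decision maker has a finite parameter set $\Theta$. Under $\theta\in\Theta$, the reward at $(a,x)$ has law $v_\theta^{a,x}$, with a positive density $f_\theta(\cdot\mid a,x)$ relative to a common measure.

\begin{assumption}[Misspecification]\label{as:mis}
The true laws $v_*^{a,x}$, indexed by $\theta^*$, need not be those of any $\theta\in\Theta$.
\end{assumption}

\noindent\textbf{Posterior Updating.}
The prior $\pi_0$ has full support on $\Theta$, and
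\begin{equation}\label{eq:bayes}
\pi_{t+1}(\theta)\;\propto\;\pi_t(\theta)\,f_\theta(R_t\mid A_t,X_t).
\end{equation}

\medskip
\noindent\textbf{Thompson Sampling (TS).}
Let $r_\theta(a,x)$ be the mean of $v_\theta^{a,x}$. TS draws $\theta_t\sim\pi_t$ and plays a maximizer of $r_{\theta_t}(\cdot,X_t)$, with a fixed rule for ties. We write $\E^\tau_{\theta^*}$ for expectation under the true laws and a policy $\tau$.

\medskip
\noindent\textbf{Kullback--Leibler (KL) Divergence.}
Put $\K(v\mid w)=\int\log(dv/dw)\,dv$. The divergences $\K(v_*^{a,x}\mid v_\theta^{a,x})$ are taken to be finite. Let $\E_{a,x}$ denote expectation over a single reward $R\sim v_*^{a,x}$. For $\gamma,\theta\in\Theta$, define the one-period log-likelihood ratio and its centered version by
\[
Y^{\gamma,\theta}=\log\frac{f_\gamma(R\mid a,x)}{f_\theta(R\mid a,x)},
\qquad
U^{\gamma,\theta}=Y^{\gamma,\theta}-\E_{a,x}Y^{\gamma,\theta}.
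\]
By the definition of $\K$,
\begin{equation}\label{eq:drift}
-\E_{a,x}Y^{\gamma,\theta}=\K(v_*^{a,x}\mid v_\gamma^{a,x})-\K(v_*^{a,x}\mid v_\theta^{a,x}).
\end{equation}
Below, ``for all $(a,x)$'' need only refer to the pairs that can occur under the policy in question.

\section{Examples}

We will control the noise through a constant $d>0$ such that
\begin{equation}\label{eq:tail}
\E_{a,x}\exp\bigl(|U^{\gamma,\theta}|/d\bigr)\le 3\qquad\text{for all }(a,x).
\end{equation}
Such a constant exists both in the setting of the original proof and in that of the original simulations.

\medskip
\noindent\textbf{Example 1 (Bounded Ratios).}
If $|U^{\gamma,\theta}|\le d$, then \eqref{eq:tail} holds with the same $d$, since $e<3$. This covers densities bounded above and away from zero, the property on which Lemma~1 of \citet{dai2025} rests.

\medskip
\noindent\textbf{Example 2 (Gaussian Rewards).}
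Let $v_\theta^{a,x}=N(r_\theta(a,x),\sigma^2)$ and $v_*^{a,x}=N(r_*(a,x),\sigma^2)$, where $r_*$ is arbitrary. Then
\[
U^{\gamma,\theta}=(r_\gamma-r_\theta)(R-r_*)/\sigma^2,
\]
which is unbounded wherever $r_\gamma\ne r_\theta$. If $|r_\gamma-r_\theta|\le B$ for all $(a,x)$, then \eqref{eq:tail} holds with $d=2B/\sigma$, because a standard normal $Z$ satisfies $\E e^{|Z|/2}\le 2e^{1/8}<3$.

A finite $B$ exists if the model means are continuous on a compact set. It also exists for TS without covariates, which plays at most $|\Theta|$ actions. This includes both numerical examples of \citet{dai2025}. Between these Gaussian laws, $\K$ is symmetric in its arguments.

\section{Main Results}

We take $\Td\ne\Theta$, since otherwise there is nothing to prove.

\begin{assumption}[Pseudo-truth set]\label{as:gap}
There are $\Td\subset\Theta$ and $\epsilon>0$ such that each $\gamma\notin\Td$ has a partner $\gd\in\Td$ with
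\[
\K(v_*^{a,x}\mid v_\gamma^{a,x})-\K(v_*^{a,x}\mid v_{\gd}^{a,x})\ge\epsilon\qquad\text{for all }(a,x).
\]
\end{assumption}

\citet{dai2025} writes this with a supremum over $\Td$ and a gap $\epsilon(\gamma)$. As $\Theta$ is finite, the supremum is attained and we may set $\epsilon=\min_\gamma\epsilon(\gamma)$.

\begin{assumption}[Tails]\label{as:tail}
For some $d>0$, condition \eqref{eq:tail} holds for each pair $(\gamma,\gd)$.
\end{assumption}

Increasing $d$ preserves \eqref{eq:tail}, so we take $d\ge\epsilon/4$.\footnote{This loses nothing in Example~1. If $|U^{\gamma,\gd}|\le d<\epsilon/4$, then $Y^{\gamma,\gd}\le-3\epsilon/4$. The bound $\E_{a,x}e^{\lambda Y}\le e^{-\lambda\epsilon/2}$ in \eqref{eq:step} is then immediate, and the theorem holds with this smaller $d$ too.}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:mis}--\ref{as:tail} hold, and let $\tau$ be Thompson Sampling or any other policy. For every $t\ge0$,
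\[
\E^\tau_{\theta^*}\bigl[1-\pi_t(\Td)\bigr]\le a_{\Td}\,e^{-b_{\Td}t},
\]
where, with $\lambda=\min\{1,\epsilon/(4d^2)\}$,
\[
a_{\Td}=\sum_{\gamma\notin\Td}\left(\frac{\pi_0(\gamma)}{\pi_0(\gd)}\right)^{\lambda},
\qquad
b_{\Td}=\frac{\lambda\epsilon}{2}=\min\left\{\frac{\epsilon}{2},\frac{\epsilon^2}{8d^2}\right\}.
\]
\end{theorem}

\begin{proof}
Fix $\gamma\notin\Td$, and write $Y=Y^{\gamma,\gd}$ and $U=U^{\gamma,\gd}$. Since $\lambda d\le1$, we have $(\lambda U)^k\le\lambda^2d^2\,|U/d|^k$ for $k\ge2$. The exponential series therefore gives
\[
e^{\lambda U}\le 1+\lambda U+\lambda^2d^2\bigl(e^{|U|/d}-1\bigr).
\]
Here $\E_{a,x}U=0$, while $\E_{a,x}Y\le-\epsilon$ by \eqref{eq:drift} and Assumption~\ref{as:gap}. Using \eqref{eq:tail} and $2\lambda^2d^2\le\lambda\epsilon/2$, we get, for all $(a,x)$,
\begin{equation}\label{eq:step}
\E_{a,x}e^{\lambda Y}\le e^{-\lambda\epsilon}\bigl(1+2\lambda^2d^2\bigr)\le e^{-\lambda\epsilon/2}.
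\end{equation}

Let $W_t=\bigl(\pi_t(\gamma)/\pi_t(\gd)\bigr)^\lambda$. By \eqref{eq:bayes}, $W_{t+1}=W_t\,e^{\lambda Y}$, with $Y$ evaluated at $(R_t,A_t,X_t)$. Conditioning on $(H_t,A_t,X_t)$ and applying \eqref{eq:step} gives $\E^\tau_{\theta^*}W_{t+1}\le e^{-\lambda\epsilon/2}\,\E^\tau_{\theta^*}W_t$. Hence, by \eqref{eq:key},
\[
\E^\tau_{\theta^*}\pi_t(\gamma)\le\E^\tau_{\theta^*}W_t\le W_0\,e^{-\lambda\epsilon t/2}.
\]
Summing over $\gamma\notin\Td$ proves the theorem.
\end{proof}

The rate $b_{\Td}$ is the one in the footnote to Theorem~1 of \citet{dai2025}, where $d$ is a constant depending on the problem. The prefactor proposed there follows as well.

\begin{corollary}\label{cor:const}
Let $\kappa=\max_{\gamma\notin\Td}\pi_0(\gamma)/\pi_0(\gd)$. If $\kappa>4$, choose $d$ large enough that also $4d^2\ge\epsilon\log\kappa$. Then Theorem~\ref{thm:main} holds with $a_{\Td}$ replaced by
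\begin{equation}\label{eq:pref}
2\max\left\{\frac{1-\pi_0(\Td)}{\pi_0(\Td)},\;2\bigl(|\Theta|-|\Td|\bigr)\right\}.
\end{equation}
\end{corollary}

\begin{proof}
Either $\kappa\le4$ or $\lambda\log\kappa\le1$. In both cases $\kappa^\lambda\le4$, so $a_{\Td}\le4(|\Theta|-|\Td|)$.
\end{proof}

Under a uniform prior, $d$ is unchanged and $a_{\Td}$ is a quarter of \eqref{eq:pref}. For general priors, any bound with the prefactor \eqref{eq:pref} must let $d$ depend on the prior (Appendix~\ref{app:prior}).

\section{Conclusion and Future Work}

Exponential concentration on the pseudo-truth set comes from comparing two parameters over one period. The policy plays no part, because \eqref{eq:step} holds at every action. Within $\Td$, the sign of \eqref{eq:drift} can vary with the action. Rates of convergence there would have to take account of how often each action is played.

\appendix
\section{Appendix}

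The following counterexamples explain how the theorem has been stated. They are not used in its proof. Each has one action and no covariates, so the rewards are i.i.d. In the first two, $\Theta=\{\theta,\gamma\}$, $\Td=\{\theta\}$, and the prior is uniform.

\subsection{The Order of the KL Divergence}

Let $v_*$ be uniform on three points, and let $v_\theta=(0.49,0.49,0.02)$ and $v_\gamma=(0.8,0.1,0.1)$. Writing $h$ for Shannon entropy, we have $\K(v\mid v_*)=\log3-h(v)$ and $h(v_\gamma)<0.64<\log2<h(v_\theta)$. So $\K(v_\gamma\mid v_*)>\K(v_\theta\mid v_*)$, which is Assumption~\ref{as:gap} with the arguments reversed. The likelihood ratios are bounded. However,
\[
\E\,Y^{\gamma,\theta}=\frac13\log\frac{0.008}{0.004802}>0,
\]
so $\pi_t(\gamma)\to1$ almost surely by the strong law of large numbers.

\subsection{The Need for a Tail Condition}

Let $v_\theta=N(\frac12,1)$ and $v_\gamma=N(-\frac12,1)$. Let $R_t=\frac12+\xi_t$, where the $\xi_t$ are independent Student variables with three degrees of freedom. Both divergences from the truth are finite and $Y^{\gamma,\theta}=-R$, so Assumption~\ref{as:gap} holds with $\epsilon=\frac12$. For $t\ge1$, we have $\pi_t(\gamma)\ge\frac12$ whenever $\xi_0\le-t/2$ and $\xi_1+\dots+\xi_{t-1}\le0$. By independence and symmetry,
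\[
\E\,\pi_t(\gamma)\ge\tfrac14\,\mathbb P(\xi_0\le-t/2).
\]
The right side has order $t^{-3}$, which rules out exponential decay.

\subsection{Dependence on the Prior}\label{app:prior}

Let $\Theta=\{\theta,\theta',\gamma\}$ and $\Td=\{\theta,\theta'\}$. Take Bernoulli rewards with mean $0.5$ under the truth, $0.4$ under $\theta$, and $0.1$ under both $\theta'$ and $\gamma$. Give $(\theta,\theta',\gamma)$ the prior $(\eta,\frac12-\eta,\frac12)$. Assumption~\ref{as:gap} holds with $\gd=\theta$. Neither $\epsilon$ nor the bound on the likelihood ratios depends on $\eta$, and \eqref{eq:pref} equals $4$. For each fixed $t$, Bayes' rule gives $\E\,\pi_t(\gamma)\to\frac12$ as $\eta\to0$. Thus no bound $4e^{-bt}$ can hold for all $t$ with $b>0$ independent of $\eta$.

\end{document}
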